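# Conflict between project scheduling criteria under arbitrary temporal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many criteria of temporal project scheduling are conjugate quadratic forms $x^-Ax$ of max-plus algebra. We ask how strongly given criteria can conflict when the temporal constraints are arbitrary. The conflict is the least $\Gamma$ such that every feasible project has a schedule within $\Gamma$ of the optimum for all criteria at once. We prove that $\Gamma$ is at most four times the largest conflict that two of the criteria show under only two constraints. The factor is independent of the number of criteria, the number of activities and the matrices. Consequently, one can test whether $\Gamma=0$ and estimate $\Gamma$ within a factor of four in polynomial time, although computing $\Gamma$ is NP-hard. For $m$ matrices of unit rank, we find the best possible factor, $2(1-1/m)$. We also characterize all criteria that never conflict with the maximum deviation of start times.

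**Key-Words:** max-plus algebra, tropical optimization, simultaneous optimization, temporal project scheduling.

**MSC (2020):** 90C24, 15A80, 90C29, 90B35

## 1 Introduction

Temporal project scheduling assigns times to activities subject to time lags, release times and deadlines [9]. Many of its problems amount to minimizing a form $x^-Ax$ in tropical algebra, where they have explicit solutions [6]. Krivulin and Gubanov [8] simplify these solutions for matrices of unit rank, and apply them to the makespan and to the maximum deviation of start times. In their vaccination example, one schedule minimizes both criteria, which they relate to a tendency of the two to decrease together.

This observation raises a question about the criteria themselves. *Which criteria have a common optimal schedule under every system of temporal constraints? When they do not, how bad can the best compromise be?*

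The closest earlier results concern a fixed feasible set. Benek Gursoy, Mason and Sergeev [2, Theorem 3.1] give a spectral condition for several forms to have a common unconstrained minimizer. They relate it to commutativity of the matrices using [5]. Krivulin [7] finds the Pareto frontier of two forms, one of unit rank, under given box constraints. In machine scheduling, Stein and Wein [11] prove that two particular criteria can always be approximated simultaneously. We know of no earlier result that measures the conflict of arbitrary tropical forms over all constraint systems.

In this paper, we show that the worst conflict is already visible, up to a factor of four, with two criteria and two constraints. Two classical results are similar in spirit, though neither is used in the proofs. Bohnenblust's version of Jung's theorem [3] bounds the radius of a set in terms of its diameter. The theorem of Saks and Yu [10] in mechanism design reduces a condition on all cycles to cycles of length two.

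Section 2 states the problem, and Section 3 collects the algebraic tools. Section 4 contains the main theorem, its sharp form for unit rank, and the complexity results. Section 5 applies them to particular scheduling criteria, and Section 6 returns to the vaccination example. Section 7 concludes.

## 2 Project scheduling problems

Consider $n$ activities with start times $x=(x_i)\in\mathbb R^n$, subject to the constraints
$$b_{ij}+x_j\le x_i,\qquad i,j=1,\dots,n.$$
The value $b_{ij}=-\infty$ means that the constraint is absent. We call $B=(b_{ij})$ *admissible* if the set $X(B)$ of feasible schedules is nonempty.

We are given $m\ge2$ criteria
$$F_s(x)=\max_{i,j}\,(a^s_{ij}+x_j-x_i),\qquad s=1,\dots,m,$$
where $a^s_{ij}\in\mathbb R\cup\{-\infty\}$. Each criterion is assumed to be bounded below on $\mathbb R^n$.

Time windows $g_i\le x_i\le h_i$ need no separate treatment. The criteria are unchanged by a common shift of all times, and some shift of $x$ fits the windows exactly when $g_i-h_j+x_j\le x_i$ for all $i,j$. The remaining constraints of [8] also reduce to this form (see Section 5).

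For admissible $B$, define the separate minima and the *regret* by
$$\theta_s(B)=\min_{x\in X(B)}F_s(x),\qquad \varepsilon(B)=\min_{x\in X(B)}\max_s\,\bigl(F_s(x)-\theta_s(B)\bigr).$$
Let $\varepsilon_{st}(B)$ be the regret of the pair $F_s,F_t$ alone. The *conflict* $\Gamma$ and the *local conflict* $\gamma$ are
$$\Gamma=\sup_B\varepsilon(B),\qquad \gamma=\max_{s,t}\ \sup\{\varepsilon_{st}(B): B\text{ has at most two finite entries}\},$$
with both suprema taken over admissible matrices. Clearly $0\le\gamma\le\Gamma\le\infty$. The equality $\Gamma=0$ says that a common optimal schedule always exists.

Two examples show what a bound on $\Gamma$ must take into account.

*For a fixed project, pairs do not control the family.* Take $F_s=\max(0,1+x_{s+1}-x_s)$ with indices modulo 3, and no constraints. Every pair has a common minimizer, but the three criteria have regret 1.

*One constraint does not reveal a conflict.* Take $F_1=\max(0,x_2-x_1)$ and $F_2=\max(0,x_4-x_3)$. Under any single constraint they have a common minimizer. Under the constraints $x_3+T\le x_2$ and $x_1+T\le x_4$, where $T>0$, their regret is $T$.

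There is also an easy bound that grows with $m$. Suppose every pair has regret at most $\delta$ under *all* constraint systems. The condition $F_1\le\theta_1+\delta$ is itself a system of temporal constraints, and imposing it raises each other minimum by at most $\delta$. Repeating this step gives $\Gamma\le(m-1)\delta$. Our aim is to remove the dependence on $m$ and, at the same time, to replace $\delta$ by $\gamma$.

## 3 Tropical algebra

### 3.1 Matrices and vectors

Matrix and vector operations are those of max-plus algebra [4], with addition $\oplus=\max$ and multiplication $+$. Scalar formulas are written in ordinary arithmetic.

A vector is *regular* if its entries are finite. The conjugate $x^-$ is the row vector obtained by negating the finite entries of $x$. The vector $\mathbf 1$ has all entries equal to $0$, and $\|A\|$ is the largest entry of $A$. The spectral radius $\rho(A)$ is the largest mean weight of a cycle in the digraph of $A$.

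With $A_s=(a^s_{ij})$, we have $F_s(x)=x^-A_sx$, and the constraints read $Bx\le x$. We use the following standard result (see [4] or [7, Theorem 2]).

**Lemma 1.** *A matrix $B$ is admissible if and only if its digraph has no cycle of positive weight. In that case the matrix $B^*=I\oplus B\oplus\dots\oplus B^{n-1}$ has diagonal entries $0$ and satisfies $B^*B^*=B^*$. Moreover, $X(B)=\{x\in\mathbb R^n:B^*x=x\}$.*

In particular, if $B$ is admissible and $B'\le B^*$, then $X(B)\subseteq X(B')$, so that
$$\theta_s(B')\le\theta_s(B).\tag{1}$$

### 3.2 Walks and tours

Form a multigraph on the nodes $1,\dots,n$. Each ordered pair $(i,j)$ carries a *link* of weight $b_{ij}$ and, for every $s$, an *arc* of *colour* $s$ and weight $a^s_{ij}$. The weight of a walk includes both arcs and links, whereas its *length* counts only arcs.

The inequality $F_s(x)\le\tau_s$ is a system of constraints with lags $a^s_{ij}-\tau_s$. Lemma 1 therefore gives
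$$\theta_s(B)=\max\frac wk=\rho(A_sB^*),\qquad \varepsilon(B)=\max\frac{w-\theta_{s_1}(B)-\dots-\theta_{s_k}(B)}{k}.\tag{2}$$
Both maxima run over closed walks of weight $w$ and length $k\ge1$, and both are attained on elementary cycles. In the first, all arcs have colour $s$. In the second, they have arbitrary colours $s_1,\dots,s_k$. The unconstrained case of these formulas appears in [2].

Applied to a pair of criteria, (2) yields the only property of $\gamma$ needed for the main theorem.

> **(L)** Let $B'$ be admissible with at most two finite entries. A closed walk with links from $B'$ and arcs of at most two colours has weight at most the sum, over its arcs, of $\theta_s(B')+\gamma$, where $s$ is the colour of the arc.

Adding a constant to a criterion changes no regret. When $B$ is fixed, we may thus *normalize* the criteria so that $\theta_s(B)=0$ for all $s$.

A *tour* of length $k\ge1$ is a cyclic sequence of arcs $(i_u,j_u)$ with colours $s_u$, $u\in\mathbb Z_k$, joined by links $(j_u,i_{u+1})$ whose weights are taken from $B^*$. Such a link is *trivial* if $j_u=i_{u+1}$, and then it has weight $0$. After normalization, $\varepsilon(B)$ is the largest ratio of weight to length over all tours, and every tour of one colour has weight at most $0$.

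## 4 Tropical optimization problems

### 4.1 Problems with two constraints

We first derive two inequalities from (L) by choosing the two constraints suitably. In both lemmas, $\gamma$ is assumed finite and the colours $s,t$ may coincide.

**Lemma 2.** *Let $i,i',j,j'$ be distinct, and put $P_s=\max(a^s_{ij}+a^s_{i'j'},\,a^s_{ij'}+a^s_{i'j})$. Then*
$$a^s_{ij}+a^t_{i'j'}\le2\gamma+\max\Bigl(a^s_{ij'}+a^t_{i'j},\ \ a^t_{ij'}+a^s_{i'j},\ \ \tfrac12(P_s+P_t)\Bigr).$$

*Proof.* Let $B'$ consist of the links $(j,i')$ and $(j',i)$, with weights $T+\lambda$ and $T-\lambda$. It is admissible. No two links can be consecutive in a walk, so a cycle has at most as many links as arcs. Among elementary cycles, equality holds only for those with node sequences $(i,j')$, $(i',j)$ and $(i,j,i',j')$. By (2),
$$\lim_{T\to\infty}\bigl(\theta_s(B')-T\bigr)\le\psi_s(\lambda):=\max\bigl(a^s_{ij'}-\lambda,\ a^s_{i'j}+\lambda,\ P_s/2\bigr).$$
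Apply (L) to the cycle $(i,j,i',j')$ with colours $s,t$, and let $T\to\infty$. For every real $\lambda$, we obtain
$$a^s_{ij}+a^t_{i'j'}\le2\gamma+\psi_s(\lambda)+\psi_t(\lambda).\tag{3}$$

Suppose the entries involved are finite. Then $\psi_s(\lambda)$ equals $P_s/2$ plus the distance from $\lambda$ to the nonempty interval $[a^s_{ij'}-P_s/2,\ P_s/2-a^s_{i'j}]$. The minimum of $\psi_s+\psi_t$ is therefore $(P_s+P_t)/2$ plus the distance between the two intervals. This is the maximum in the statement.

In general, replace the entries $-\infty$ on the right of (3) by $-N$, minimize over $\lambda$, and let $N\to\infty$. ∎

The second lemma replaces two consecutive arcs by a walk of one colour.

**Lemma 3.** *Let $\theta_s(B)=\theta_t(B)=0$ and $\tau\ge0$. Suppose that an arc $(i,j)$ of colour $s$, the link $(j,i')$ of $B^*$ and an arc $(i',j')$ of colour $t$ have finite total weight $w$. Then there is a walk from $i$ to $j'$, possibly empty, whose arcs all have colour $s$ or all have colour $t$, which uses no link other than $(j,i')$, and whose weight $W$ and length $l$ satisfy*
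$$w\le W-l\tau+2\tau+2\gamma.$$

*Proof.* Let $\mu$ be the supremum of $W-l\tau$ over all walks from $i$ to $j'$ with the stated restrictions on colours and links. Closed walks with these restrictions have $W-l\tau\le0$. Hence $\mu$ is attained or equals $-\infty$.

For a real $\nu\ge\mu$, let $B'$ consist of the link $(j,i')$ and a new link $(j',i)$ of weight $-\nu$. If the two are parallel, keep the heavier one. Every elementary cycle formed by these links and by arcs of one of the two colours satisfies $W-l\tau\le0$. Thus $B'$ is admissible and $\theta_s(B'),\theta_t(B')\le\tau$.

Property (L) now gives $w-\nu\le2\tau+2\gamma$. Since this holds for all real $\nu\ge\mu$, the number $\mu$ is finite and $w\le\mu+2\tau+2\gamma$. ∎

### 4.2 Conjugate quadratic forms with arbitrary matrices

We can now prove the main result.

**Theorem 4.** *For any criteria $x^-A_1x,\dots,x^-A_mx$ that are bounded below,*
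$$\gamma\le\Gamma\le4\gamma.$$

*Proof.* We may assume $\gamma<\infty$. Fix an admissible $B$ and normalize the criteria. Put
$$\Phi(1)=0,\qquad \Phi(k)=(4k-6)\gamma\quad(k\ge2).$$
It suffices to show that every tour of length $k$ has weight at most $\Phi(k)$. For $k=1$, the tour has one colour. For $k=2$, apply (1) and (L) to its two links.

Suppose the claim fails, and let $k\ge3$ be the least length at which it does. Choose a tour of length $k$ with the largest weight $w$, so that $w>\Phi(k)$. Let $\alpha_u$ be the weight of its arc $u$.

*Step 1: exchanges.* We use the familiar exchange of endpoints from the assignment problem. To *cross* distinct arcs $u,v$ means to replace them by $(i_u,j_v)$ and $(i_v,j_u)$, with any colours. This splits the tour into two tours of lengths $d$ and $k-d$, where $d$ is the cyclic distance between $u$ and $v$. By minimality of $k$, the loss of weight exceeds $\Phi(k)-\Phi(d)-\Phi(k-d)$. Hence
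$$\text{every crossing loses more than }4\gamma,\text{ and more than }6\gamma\text{ if }d\ge2.\tag{4}$$

If $i_u=i_v$ or $j_u=j_v$, a suitably coloured crossing reproduces the same two arcs and loses nothing. So the tails $i_u$ are distinct, and so are the heads $j_u$.

Suppose $j_u=i_v$ with $v\ne u+1$, where $v=u$ is allowed. Replace the links $(j_{v-1},i_v)$ and $(j_u,i_{u+1})$ by the link $(j_{v-1},i_{u+1})$ and the trivial link $(j_u,i_v)$. Since $B^*B^*=B^*$, this splits the tour into two shorter tours without loss, which is again impossible.

Thus any two arcs have four distinct endpoints, unless they are joined by a trivial link. We call two arcs with four distinct endpoints *disjoint*.

*Step 2: recolouring.* Let
$$\sigma_u(v)=\alpha_v-a^{s_u}_{i_vj_v}$$
be the loss when arc $v$ takes the colour of arc $u$. We have $\sigma_u(u)=0$, and $\sigma_u(v)\ge0$ because $w$ is maximal. For $v\ne z$, let
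$$\pi_u(v,z)=\min\bigl(\sigma_u(v)+\sigma_u(z),\ \ \alpha_v+\alpha_z-a^{s_u}_{i_vj_z}-a^{s_u}_{i_zj_v}\bigr)\ge0.$$
This is the smaller loss when arcs $v,z$ both take colour $s_u$, with or without crossing.

Let $v,z$ be disjoint. Apply Lemma 2 to arc $z$ with colour $s_u$ and arc $v$ with colour $s_v$, and subtract both sides from $\alpha_v+\alpha_z$. We find that if every crossing of $v,z$ loses more than $2\gamma+\sigma_u(z)$, then
$$\pi_u(v,z)+\pi_v(v,z)\le4\gamma+2\sigma_u(z).\tag{5}$$

First take $z=u$. The hypothesis of (5) holds by (4), and both terms on the left are at most $4\gamma$. By (4), neither term is then the loss of a crossing. So for disjoint $u,v$,
$$\pi_v(v,u)=\sigma_v(u),\qquad \sigma_u(v)+\sigma_v(u)\le4\gamma.\tag{6}$$

Next let $z$ be at cyclic distance at least 2 from both $u$ and $v$. Then $\sigma_u(z)\le4\gamma$ by (6), and every crossing of $v,z$ loses more than $6\gamma$. Hence (5) applies, and with (6) it gives
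$$\pi_u(v,z)\le4\gamma+2\sigma_u(z)-\sigma_v(z).\tag{7}$$

*Step 3: the case $k\ge5$.* Fix $u$ and give every arc the colour $s_u$. The pairs $\{u+1,u+3\}$ and $\{u-1,u+2\}$ have no common member. Cross each of them if this reduces the loss. The result is a union of tours of one colour, whose total weight is at most $0$. Therefore
$$w\le\pi_u(u+1,u+3)+\pi_u(u-1,u+2)+\sum_{z\notin\{u-1,\dots,u+3\}}\sigma_u(z).$$
Inequality (7) applies to both pairs and yields
$$w\le8\gamma+\sum_{z\notin\{u-1,u,u+1\}}\sigma_u(z)+\bigl[\sigma_u(u+3)-\sigma_{u+1}(u+3)\bigr]+\bigl[\sigma_u(u+2)-\sigma_{u-1}(u+2)\bigr].$$
All terms are finite by (6).

Sum over $u\in\mathbb Z_k$. The brackets cancel, since the first bracket at $u$ is the negative of the second at $u+1$. There are $k(k-3)/2$ unordered pairs of nonconsecutive arcs, and each contributes at most $4\gamma$ by (6). Dividing by $k$, we get
$$w\le8\gamma+2(k-3)\gamma=(2k+2)\gamma\le\Phi(k),$$
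a contradiction.

*Step 4: the case $k\in\{3,4\}$.* Suppose at least three links are nontrivial. Then there are two arcs $u,u'$, each of which is disjoint from all other arcs. Recolouring the whole tour gives $w\le\sum_v\sigma_u(v)$, and likewise for $u'$. Adding these inequalities and using (6), we obtain
$$2w\le4\gamma+2(k-2)\cdot4\gamma=2\Phi(k),$$
a contradiction.

Otherwise, the nontrivial links form a matrix $B'\le B^*$ with at most two finite entries. Apply Lemma 3 with $\tau=\gamma$ to arcs $1,2$ and, if $k=4$, also to arcs $3,4$. After these replacements, we have a closed walk with at most two colours and with links from $B'$. By (1) and (L), its weight $W$ and length $l$ satisfy $W\le l\gamma$. Consequently,
$$w\le W-(l-1)\gamma+4\gamma\le5\gamma\quad(k=3),\qquad w\le W-l\gamma+8\gamma\le8\gamma\quad(k=4).$$
Both bounds contradict $w>\Phi(k)$. ∎

### 4.3 Conjugate quadratic forms with rank-one matrices

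For the forms studied in [8], the best factor can be found exactly. For regular vectors, write
$$d(p,p')=\max_i(p_i-p'_i)-\min_i(p_i-p'_i).$$

**Theorem 5.** *Let $A_s=p_sq_s^-$ with $q_s^-p_s>-\infty$ for $s=1,\dots,m$. Then*
$$\Gamma\le2\Bigl(1-\frac1m\Bigr)\gamma.$$
*If all the vectors are regular, then also*
$$2\gamma\le\max_{s,t}\,\min\bigl(d(p_s,p_t),\,d(q_s,q_t)\bigr).$$
*For every $m\ge2$, there is a family with $0<\gamma<\infty$ for which both bounds are equalities.*

*Proof.* Fix $B$ and normalize, so that $\theta_s(B)=q_s^-B^*p_s=0$ and $A_sB^*A_s=A_s$. Crossing two arcs of the same colour, while keeping that colour, loses no weight. Hence a shortest tour attaining $\varepsilon(B)$ has distinct colours, and its length is at most $m$.

Assume $\gamma<\infty$. We show by induction that a tour of length $k$ has weight at most $2(k-1)\gamma$. This is clear for $k=1$. For $k\ge2$, apply Lemma 3 with $\tau=0$ to two consecutive arcs, losing at most $2\gamma$. The weight of the new walk is bounded by the corresponding entry of $B^*\oplus B^*A_sB^*$ for some $s$, so the walk can be replaced by one with at most one arc. We obtain a shorter tour or a closed walk of links. Either has weight at most $2(k-2)\gamma$. This completes the induction and proves the first bound.

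For a pair $s,t$, the regret is attained on a tour of length at most 2 with distinct colours. Such a tour of length 2 has weight at most $q_s^-B^*p_t+q_t^-B^*p_s$. For regular vectors, $p_t\le(p_s^-p_t)p_s$, and so $q_s^-B^*p_t\le p_s^-p_t$. Adding the symmetric inequality bounds the weight by $d(p_s,p_t)$. In the same way, $q_s^-\le(q_s^-q_t)q_t^-$ bounds it by $d(q_s,q_t)$. This proves the second bound.

For sharpness, take $n=m$, and let $p_s=q_s$ have entries $1$ in positions $i<s$ and $0$ elsewhere. All pairwise distances equal 1, so $\gamma\le1/2$. Without constraints, each $F_s(x)=d(x,p_s)$ has minimum $0$, while
$$F_1(x)\ge x_1-x_m,\qquad F_s(x)\ge1+x_s-x_{s-1}\quad(s\ge2).$$
The right-hand sides sum to $m-1$. Hence $\Gamma\ge1-1/m$, which forces equality in both bounds. ∎

### 4.4 Computational complexity

**Theorem 6.** *For matrices with entries in $\mathbb Q\cup\{-\infty\}$, the local conflict $\gamma$ can be computed in polynomial time. Hence, in polynomial time, one can decide whether $\Gamma=0$ or $\Gamma=\infty$, and otherwise estimate $\Gamma$ within a factor of four. Computing $\Gamma$ exactly is NP-hard.*

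*Proof.* Choose colours $s\ne t$, a set $E$ of at most two link positions, and integers $k,l\ge0$ with $1\le k+l\le n$. Consider closed walks with $k$ arcs of colour $s$ and $l$ arcs of colour $t$ that use each link of $E$ once and no other links. Let $W$ be the largest total weight of the arcs of such a walk. It is found by dynamic programming over the first node, the current node, the two counts and the used subset of $E$.

If $W$ is finite, solve the linear program
$$\max\ \frac{W+\sum_{e\in E}\lambda_e-k\xi-l\eta}{k+l}$$
in the variables $\lambda,\xi,\eta,x,y$, subject to
$$F_s(x)\le\xi,\qquad F_t(y)\le\eta,\qquad \lambda_{ij}+x_j\le x_i,\quad \lambda_{ij}+y_j\le y_i\quad((i,j)\in E).$$
By (2), every feasible value is at most $\gamma$. Conversely, each regret in the definition of $\gamma$ is attained on an elementary cycle. The program given by the counts and links of this cycle has value at least that regret. So $\gamma$ is the largest of the values, possibly infinite, of $O(m^2n^6)$ linear programs.

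For hardness, take a graph on the vertices $1,\dots,N$ with independence number $\nu$. Put $c_{su}=1$ if $s=u$, $c_{su}=1/2$ if $s,u$ are adjacent, and $c_{su}=0$ otherwise. On $\mathbb R^{2N}$, define
$$F_s(x)=\max\Bigl(0,\ \max_u\,(c_{su}+x_{N+u}-x_u)\Bigr),\qquad s=1,\dots,N.$$

Join the arcs $(u,N+u)$ of a largest independent set into a cycle by links of weight $0$. Then $\theta_s=1/\nu$ for $s$ in this set. Giving arc $(u,N+u)$ the colour $u$ shows that $\Gamma\ge1-1/\nu$.

Now let $B$ be any admissible matrix with $\varepsilon(B)>0$. An elementary cycle attaining the regret is not a loop, so its arcs are $(u,N+u)$, with colours $s_u$, for $u$ in some set $S$. Let $S$ have $k$ vertices and span $e$ edges. Bounding each $\theta_s(B)$ from below by the same cycle in colour $s$ gives
$$\varepsilon(B)\le\frac1{k^2}\sum_{u\in S}\ \sum_{v\in S\setminus\{u\}}(c_{s_uu}-c_{s_uv})\le\frac1{k^2}\sum_{u,v\in S}(1-c_{uv})=1-\frac{k+e}{k^2}.$$
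The second inequality holds term by term: if $s_u\ne u$, then $c_{s_uu}-c_{s_uv}\le1/2\le1-c_{uv}$.

Turán's bound $\nu\ge k^2/(k+2e)$ yields $\Gamma\le1-1/(2\nu)$. Thus $\nu\le(1-\Gamma)^{-1}\le2\nu$. It is NP-hard to approximate the independence number within any constant factor [1], which completes the proof. ∎

## 5 Solution of project scheduling problems

The maximum deviation of start times is $\max_ix_i-\min_ix_i=x^-\mathbf 1\mathbf 1^Tx$. We determine all criteria that never conflict with it.

**Theorem 7.** *Let $\rho(A)>-\infty$. The criteria $x^-Ax$ and $x^-\mathbf 1\mathbf 1^Tx$ have a common minimizer under every admissible system of constraints if and only if the following conditions hold:*

1. *$\rho(A)=\|A\|$;*
2. *for all distinct $i,i',j,j'$, the maximum of $a_{ij},a_{ij'},a_{i'j},a_{i'j'}$ is attained at least twice.*

*Proof.* Put $A_1=A$ and $A_2=\mathbf 1\mathbf 1^T$, and suppose $\Gamma=0$. Without constraints, only constant vectors minimize $F_2$. On these vectors $F_1$ equals $\|A\|$, and its minimum is $\rho(A)$. This gives condition 1. Lemma 2 with $\gamma=0$ gives $a_{ij}\le\max(a_{ij'},a_{i'j},P_1/2)$. This fails if $a_{ij}$ exceeds the other three entries, so condition 2 follows.

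Conversely, assume both conditions, and suppose $\varepsilon(B)>0$. Put $\tau_s=\theta_s(B)+\varepsilon(B)$, and take $x\in X(B)$ with $F_s(x)\le\tau_s$ for $s=1,2$. Call an arc *tight* if $a^s_{ij}+x_j-x_i=\tau_s$, and a link *tight* if $(B^*)_{ij}+x_j=x_i$. By (2), some tour has all its arcs and links tight. Take a shortest such tour. Since $\varepsilon(B)>0$, it contains an arc $(i,j)$ of colour 1 and an arc $(i',j')$ of colour 2.

From $\tau_1>\rho(A)=\|A\|$, we get $x_i<x_j$. Also, $x_{i'}$ is the least and $x_{j'}$ the greatest entry of $x$. If $x_i=x_{i'}$, the arc $(i,j')$ of colour 2 is tight and shortens the tour. If $x_j=x_{j'}$, the same is true of $(i',j)$. Hence
$$x_{i'}<x_i<x_j<x_{j'}.$$
Since $(i,j)$ attains the maximum in $F_1(x)$, each of $a_{ij'},a_{i'j},a_{i'j'}$ is less than $a_{ij}$. This contradicts condition 2. ∎

The conditions do not force unit rank. For example, the distance matrix of every finite ultrametric space satisfies them. Condition 1 follows from symmetry, and condition 2 holds because the largest distance along a 4-cycle occurs at least twice.

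We now turn to the model of [8]. It has finish times $y=Cx$, where each column of $C$ has a finite entry, and constraints
$$Bx\le x,\qquad Dy\le x,\qquad g\le x\le h,\qquad y\le f,$$
with regular $f,h$. As shown there, these are equivalent to $Rx\le x$ and $g\le x\le\bar h$, where $R=B\oplus DC$ and $\bar h^-=f^-C\oplus h^-$. The makespan has the matrix $\mathbf 1\mathbf 1^TC$.

**Corollary 8.** *In every feasible project of this kind, one schedule minimizes both the makespan and the maximum deviation of start times.*

*Proof.* The matrix $\mathbf 1\mathbf 1^TC$ has equal rows, so it satisfies both conditions of Theorem 7. ∎

In this special case, the classical earliest-start argument [9] also gives such a schedule explicitly:
$$x=R^*(g\oplus t\mathbf 1),\qquad t=-\|\bar h^-R^*\|.\tag{8}$$
Indeed, feasibility of the project implies $\bar h^-R^*g\le0$, so $x$ is feasible. A feasible $x'$ with least entry $t'$ satisfies $x'\ge R^*(g\oplus t'\mathbf 1)$, and then $\bar h^-x'\le0$ gives $t'\le t$. Therefore $x'_i-t'\ge x_i-t\ge x_i-\min_jx_j$ for every $i$, and $x$ is optimal for both criteria.

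## 6 Application to vaccination scheduling

The vaccination project in [8] has five sessions and a diagonal matrix $C$ with durations $c=(4,4,5,5,3)^T$. For its data, (8) gives $t=0$ and $x=(0,1,4,0,5)^T$, with makespan 9 and start-time deviation 5. This is the common solution noticed there. By Corollary 8, a common solution exists after any change of lags, durations or deadlines that keeps the project feasible.

Suppose the centre also wants the sessions to finish close together. The three criteria have matrices $pq^-$ with the following vectors.

| Criterion | $p$ | $q$ |
|---|---|---|
| Deviation of start times | $\mathbf 1$ | $\mathbf 1$ |
| Makespan | $\mathbf 1$ | $-c$ |
| Deviation of finish times | $-c$ | $-c$ |

By Theorem 5, the makespan never conflicts with either deviation taken alone. The two deviations have conflict at most $d(\mathbf 1,-c)/2=1$. This value is attained without constraints, since $d(x,\mathbf 1)+d(x,-c)\ge2$. Thus absence of conflict is not a transitive relation. For the three criteria together, Theorem 5 guarantees a schedule within $4/3$ time units of all three optima, whatever feasible constraints are imposed.

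## 7 Conclusions

The worst conflict among any number of conjugate quadratic forms, over all systems of temporal constraints, is determined within a factor of four by two forms and two constraints. Neither "two" can be lowered. This gives a polynomial-time test for the existence of a common optimum in every project, and a constant-factor estimate of a quantity that is NP-hard to compute.

For matrices of unit rank, the best factor is $2(1-1/m)$. For arbitrary matrices, Theorems 4 and 5 place the best universal factor between 2 and 4. We have not determined its exact value.

## References

[1] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *J. ACM*, 45(1):70–122, 1998.

[2] B. Benek Gursoy, O. Mason, and S. Sergeev. The analytic hierarchy process, max algebra and multi-objective optimisation. *Linear Algebra Appl.*, 438(7):2911–2928, 2013. arXiv:1207.6572.

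[3] F. Bohnenblust. Convex regions and projections in Minkowski spaces. *Ann. of Math.*, 39(2):301–308, 1938.

[4] P. Butkovič. *Max-linear Systems*. Springer, London, 2010.

[5] R. D. Katz, H. Schneider, and S. Sergeev. On commuting matrices in max algebra and in classical nonnegative algebra. *Linear Algebra Appl.*, 436(2):276–292, 2012.

[6] N. Krivulin. Direct solution to constrained tropical optimization problems with application to project scheduling. *Comput. Manag. Sci.*, 14(1):91–113, 2017. arXiv:1501.07591.

[7] N. Krivulin. Tropical optimization technique in bi-objective project scheduling under temporal constraints. *Comput. Manag. Sci.*, 17(3):437–464, 2020. arXiv:1907.09028.

[8] N. Krivulin and S. Gubanov. Algebraic solution of project scheduling problems with temporal constraints. *Operational Research*, 24(4):69, 2024.

[9] K. Neumann, C. Schwindt, and J. Zimmermann. *Project Scheduling with Time Windows and Scarce Resources*. Springer, Berlin, 2nd edition, 2003.

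[10] M. Saks and L. Yu. Weak monotonicity suffices for truthfulness on convex domains. In *Proc. 6th ACM Conference on Electronic Commerce*, pages 286–293, 2005.

[11] C. Stein and J. Wein. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. *Oper. Res. Lett.*, 21(3):115–122, 1997.
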